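# Distribution-Free Robust PCA in Polynomial Time for Integer Matrices of Small Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for robust principal component analysis (RPCA) usually require an incoherent matrix, nearly uniform sampling and a minority of outliers. We remove all three requirements for integer matrices of small rank. Let $X$ be a $d\times d$ matrix of rank $r$ with integer entries bounded by $2^b$. Entries are observed independently with unknown probabilities $p_{ij}\ge p$, and each observation is replaced by an arbitrary value with probability at most $\beta<k/(k+1)$. Our polynomial-time algorithm returns at most $k$ candidate values per entry. For fixed $r,k,\beta$ and $\alpha$, these sets contain the clean value at a fraction $1-\alpha$ of the entries, with high probability, once $pd\gtrsim b^r\log(db)$. Nearly linearly many observations therefore suffice when $b$ is polylogarithmic in $d$. A second algorithm allows the order of the entries and the outlier locations to be adversarial. Its expected number of errors is at most $1+\epsilon$ times that of the best such matrix in hindsight, plus $O_{r,\epsilon}(db^r\log(db))$. Both results extend to polynomial models with $r$ integer factors. The threshold $k/(k+1)$ is optimal, and for fixed $r$ the sample size is optimal up to logarithms for the polynomial models. Under very heavy contamination, the admissible rank is $(\log d)^{1+o(1)}$ unless learning parity with noise has a faster algorithm than any known.

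## 1 Introduction

RPCA separates a partially observed matrix into a low-rank part and a set of gross errors. Its classical theory gives exact recovery when the singular vectors are spread out, the observed positions are uniformly random and the errors are few (Candès et al., 2011; Cherapanamjeri et al., 2017). Chen, Fan, Ma and Yan (2021) added dense noise. These conditions are difficult to check, and the analyst rarely controls which entries are observed.

Yuan, Wang, Kong and Peng (2026) therefore asked for distribution-free confidence sets for the low-rank component. They treat the matrix as fixed and allow heterogeneous observation probabilities. Only the positions of the observations and outliers are random. Their conformal method comes with the average coverage bound
$$1-\alpha-\mathbb E[\Delta]-\mathbb E[\xi],$$
where $\Delta$ measures the error in the estimated observation probabilities and $\xi$ is the weight of undetected outliers. Making these terms small requires a good model of the missingness and a successful RPCA solver.

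This leaves a basic question. Can an efficient algorithm give small sets that cover the clean entries, with no incoherence, no model for the missingness and no reliable outlier detector? We show that it can when the matrix has small rank and integer entries. The idea is to learn the matrix modulo many small primes. Modulo a prime $q$, a rank-$r$ matrix has at most $q^r$ distinct rows, and the magnitudes of entries and outliers play no role. The Chinese remainder theorem then acts as an error-correcting code that combines the imperfect answers from different primes.

### 1.1 Related work

*Uniform and semi-random sampling.* For incoherent matrices without outliers, nuclear-norm minimization attains the optimal sampling rate (Hariri, 2026). Kelner et al. (2023) removed incoherence and completed 99% of the rows and columns. Their result covers real matrices of any rank, but needs uniform sampling and does not treat gross errors. Cheng and Ge (2018) allowed unknown $p_{ij}\ge p$ for incoherent matrices without outliers.

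*Arbitrary sampling.* Finding a low-rank completion of a worst-case pattern is hard under coloring assumptions (Hardt et al., 2014). Finding the rank-one matrix with the fewest disagreements is NP-hard (Gillis and Vavasis, 2018). Norm-based methods avoid these obstacles by predicting entries without producing a low-rank matrix (Hazan et al., 2012, 2023). Their error is measured relative to the range of the entries and decays polynomially in the sample size. For exact prediction their bounds are thus exponential in $b$, and are vacuous once the entries reach a large enough power of $d$. The closest predecessor of our work is Herbster et al. (2016), who proved mistake bounds for binary matrices with few distinct rows.

*Contamination and coverage.* Gui et al. (2023) introduced the conformal framework on which Yuan et al. build. Chen, Koehler, Moitra and Yau (2021) studied random contamination under arbitrary designs in regression, where the covariates are known. List-decodable subspace recovery tolerates a majority of corrupted sample vectors under distributional assumptions (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). Pimentel-Alarcón (2018) studied entrywise mixtures of low-rank matrices.

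*Borrowed tools.* Testing an integer inner product modulo a random small prime is the communication protocol of Chattopadhyay et al. (2019). Linial and Shraibman (2009) connect such protocols with large-margin learning. Our forecaster is matrix exponentiated gradient (Tsuda et al., 2005), with the correction of Steinhardt and Liang (2014) and the projection device of Cutkosky and Orabona (2018). Decoding Chinese remainder codes is due to Goldreich et al. (2000) and Boneh (2002). Our feedback rule is in the spirit of defensive forecasting (Vovk et al., 2005), and our hardness proof adapts an idea of Kalai et al. (2008).

### 1.2 Our contributions

All results concern integer matrices with entries bounded by $2^b$.

- **Confidence sets without $\Delta$ or $\xi$** (Theorem 1). We cover the clean entries on average, at any known random contamination rate below one, without estimating the observation probabilities. These may depend on the matrix and on the past.
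- **An oracle inequality for arbitrary data** (Theorem 2). We predict almost as well as the best low-rank plus sparse decomposition, for every order of the entries. To our knowledge, no polynomial-time method was known to predict entries exactly with $d\,\mathrm{polylog}(d)$ errors for every fixed rank and $b=O(\log d)$, even without outliers.
- **Limits** (Theorems 3 and 4). The contamination threshold is optimal. For fixed $r$, the factor $b^r$ is necessary for the full class that we treat. At contamination rate $1-\Theta(1/r)$, our method reaches rank of order $\log d/\log\log d$. Reaching rank $\omega(\log d\log\log d)$ would improve the best known algorithm for learning parity with noise.

Section 2 describes the model and the algorithms. Section 3 states the guarantees, and Section 4 discusses their scope. The appendices contain the underlying forecaster and the proofs.

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\mathbb B=\{x\in\mathbb Z:|x|\le 2^b\}$, where $d\ge2$ and $b\ge1$. The residues modulo $q$ form $\mathbb Z_q$, and $\delta_a\in\mathbb R^{\mathbb Z_q}$ is the unit vector at $a$. An integer used as an index in $\mathbb Z_q$ is reduced modulo $q$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,C_0,c_1$ denote universal constants.

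## 2 Modular RPCA

### 2.1 Problem setup

Let $\mathcal M(r,b)$ be the set of matrices in $\mathbb B^{d\times d}$ that have at most $q^r$ distinct rows modulo each prime $q$. It contains two natural families.

1. *Low-rank matrices.* If $X\in\mathbb B^{d\times d}$ has real rank at most $r$, its minors of order $r+1$ vanish. They also vanish modulo $q$, so its rows lie in a subspace of $\mathbb Z_q^d$ with at most $q^r$ elements.
2. *Polynomial models.* Suppose $X_{ij}=F_j(u_i)\in\mathbb B$, where $u_i\in\mathbb Z^r$ and the $F_j$ are integer polynomials of any degree, all unknown. Then row $i$ modulo $q$ depends only on $u_i$ modulo $q$.

Rectangular matrices are covered by repeating rows or columns.

The data arrive in rounds, adapted to a filtration $(\mathcal F_t)$. In round $t$, an $\mathcal F_{t-1}$-measurable position $(i_t,j_t)$ is announced, and we output a set $\widehat C_t$ for $X_t:=X_{i_tj_t}$. An indicator $Z_t$ is then revealed, together with a value $Y_t$ if $Z_t=1$. The probabilities
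$$p_t=\mathbb P(Z_t=1\mid\mathcal F_{t-1})$$
are unknown and unrestricted.

**Assumption 1 (Structure).** $X$ is a fixed member of $\mathcal M(r,b)$.

**Assumption 2 (Contamination).** For all $t$,
$$\mathbb P(Z_t=1,\ Y_t\ne X_t\mid\mathcal F_{t-1})\le\beta p_t,$$
and the integer $k\ge1$ satisfies
$$\Gamma:=\frac{k}{k+1}-\beta>0 .$$

The outlier values may depend on $X$ and on the past in any way. The parameters $r,b,\beta$ need only be upper bounds.

In the *batch model*, $Y=X+S$ is observed on $\Omega_{\rm obs}=\{(i,j):Z_{ij}=1\}$. The pairs $(Z_{ij},S_{ij})$ are independent across entries, with
$$\mathbb P(Z_{ij}=1)=p_{ij},\qquad \mathbb P(Z_{ij}=1,\ S_{ij}\neq0)\le\beta p_{ij}.$$
Visiting all $d^2$ positions in a fixed order makes this a special case of the sequential model. The criterion of Gui et al. and Yuan et al. is
$$\mathrm{AvgCov}=\frac1{|\Omega_{\rm obs}^{\rm c}|}\sum_{(i,j)\notin\Omega_{\rm obs}}\mathbf 1\{X_{ij}\in\widehat C(i,j)\}.$$

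### 2.2 Two-stage confidence sets under random contamination

Both algorithms use a parameter $\tau\in(0,1/2]$. With $C_0$ from Lemma 2 below, set
$$Q=\lceil C_0b/\tau^2\rceil,\qquad \mathcal P=\{\text{primes in }(Q/2,Q]\},\qquad N=\min\{Q^r,d\}.$$
We write $\operatorname{avg}_q$ for the uniform average over $\mathcal P$.

For each $q\in\mathcal P$ we run a *forecaster*, specified in Appendix A. Given a position, it returns a probability vector $\pi_{q,t}$ on $\mathbb Z_q$. It then receives a feedback vector $g_{q,t}$, whose coordinates act as rewards for the residues.

> **Algorithm 1: Modular confidence sets**
>
> **Inputs:** $r,b,k,\beta$, a level $\alpha\in(0,1)$ and a reference sampling rate $p\in(0,1]$.
>
> Set
> $$\tau=\frac1{2k},\quad \kappa=\frac{\alpha}{4(k+1)},\quad \gamma=\frac1{k+1}+\frac\Gamma2,\quad \lambda=\frac{\Gamma\kappa}{4(k+1)}.$$
> Start the forecasters with parameters $N,\lambda$. In round $t$:
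>
> 1. For each $q$, let $L_{q,t}$ consist of the $k$ most probable residues under $\pi_{q,t}$, with ties broken in a fixed order.
> 2. **Output**
> $$\widehat C_t=\Big\{x\in\mathbb B:\ \operatorname{avg}_q\mathbf 1\{x\bmod q\notin L_{q,t}\}\le\frac1{2(k+1)}\Big\}.$$
> 3. For each $q$, dropping subscripts, let $s=1-\pi(L)$ and $\theta=\max_{a\notin L}\pi(a)$.
>    - If $s\le\kappa$, give feedback $g=-\frac{\Gamma p}{2}\mathbf 1_L$.
>    - If $s>\kappa$ and $Z_t=0$, give feedback $g=0$.
>    - If $s>\kappa$ and $Z_t=1$, replace $Y_t$ by $0$ if it lies outside $\mathbb B$. Put $\phi(a)=\theta/\pi(a)$ on $L$ and $\phi(a)=1$ off $L$. Give feedback
> $$g(a)=\phi(a)\mathbf 1\{a\equiv Y_t\}+\gamma(1-\phi(a)).$$

**Remark 1.** The factor $\phi$ gives the $k+1$ leading residues the same effective weight $\phi(a)\pi(a)=\theta$. No outlier value can then collect more than a $1/(k+1)$ share of the total, which produces the threshold $k/(k+1)$. When the forecaster is confident ($s\le\kappa$), the observation is ignored and the list is weakened slightly. This keeps heavily sampled regions from dominating, and takes the place of inverse probability weighting.

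### 2.3 Point prediction under adversarial contamination

Now let $Z_t\equiv1$ and drop both assumptions. An adversary chooses $(i_t,j_t,Y_t)$ knowing all earlier rounds, but not our random choices in round $t$.

A *word* is a tuple $v=(v_q)_{q\in\mathcal P}$ with $v_q\in\mathbb Z_q$. Define
$$A_v(x)=\operatorname{avg}_q\mathbf 1\{x\equiv v_q \ (\mathrm{mod}\ q)\},\qquad \mathcal S(v)=\{x\in\mathbb B:A_v(x)\ge\tau\}.$$

> **Algorithm 2: Modular point prediction**
>
> **Inputs:** $r,b$ and $\epsilon\in(0,1]$.
>
> Set $\tau=\epsilon/6$ and $\lambda=\tau^2$, and start the forecasters. In round $t$, write $f_t(x)=\operatorname{avg}_q\pi_{q,t}(x)$.
>
> 1. If some $x\in\mathbb B$ has $f_t(x)\ge1-\tau$, **output** $\widehat Y_t=x$.
> 2. Otherwise draw $v_q\sim\pi_{q,t}$ for each $q$. **Output** $\widehat Y_t=x$ with probability $(A_v(x)-\tau)/(1-\tau)$ for each $x\in\mathcal S(v)$, and $0$ with the remaining probability.
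> 3. If $Y_t\in\mathbb B$ and $f_t(Y_t)<1-\tau$, give each forecaster the feedback $\delta_{Y_t}$. Otherwise give feedback $0$.

## 3 Theoretical results

### 3.1 Forecasting and decoding residues

The first lemma holds for every sequence of positions. It plays the role that exchangeability plays in conformal prediction.

**Lemma 1.** *Let $q\ge2$, $1\le N\le d$ and $\lambda>0$. Suppose the feedback satisfies $\lambda\|g_t\|\le1$. For every $T$ and every $M\in\mathbb Z_q^{d\times d}$ with at most $N$ distinct rows, the forecaster satisfies*
$$\sum_{t\le T}\Big(\langle g_t,\ \delta_{M_{i_tj_t}}-\pi_t\rangle-\lambda\|g_t\|^2\Big)\le\frac{12\,dN\log(dq)}{\lambda}.$$

**Lemma 2.** *There is a universal $C_0\ge4$ for which the following hold.*

*(a) Two distinct elements of $\mathbb B$ are congruent modulo at most a fraction $\tau^2/5$ of the primes in $\mathcal P$.*

*(b) For every word $v$, the set $\mathcal S(v)$ can be computed in time polynomial in $Q$.*

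*(c) For every word $v$, we have $\sum_{x\in\mathcal S(v)}(A_v(x)-\tau)\le1-\tau$.*

Part (c) shows that Step 2 of Algorithm 2 is well defined.

### 3.2 Coverage and prediction guarantees

Numerical inputs are taken to be rational, and running times are also polynomial in their bit lengths.

**Theorem 1.** *Algorithm 1 is deterministic, always has $|\widehat C_t|\le k$, and runs $T$ rounds in time polynomial in $T,d,b,k$. Let $\zeta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\zeta$, simultaneously for all $T$,*
$$\sum_{t\le T}\min\Big\{1,\frac{p_t}{p}\Big\}\mathbf 1\{X_t\notin\widehat C_t\}\ \le\ \alpha T+\frac{Ck^3\,d\,Q^r\log(dQ/\zeta)}{\alpha\,\Gamma^2p},$$
*where $Q=\lceil4C_0k^2b\rceil$.*

Taking $T=d^2$ gives the batch guarantee.

**Corollary 1.** *In the batch model, under Assumptions 1 and 2, suppose that $p_{ij}\ge p$ for all $i,j$ and*
$$pd\ \ge\ \frac{Ck^3Q^r\log(dQ/\zeta)}{\alpha^2\Gamma^2}.$$
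*With probability at least $1-\zeta$, at most $2\alpha d^2$ entries of $X$, observed or not, lie outside their sets. On this event, if some entry is unobserved,*
$$\mathrm{AvgCov}\ge1-\frac{2\alpha d^2}{|\Omega_{\rm obs}^{\rm c}|}.$$

**Remark 2.** No upper bound on $p_{ij}/p$ is needed. For $\beta<1/2$ we may take $k=1$, so each covered entry is recovered exactly. For fixed $r,k,\beta,\alpha$ and entries of polynomial size, the condition is $pd^2\gtrsim d\log^{r+1}d$. It remains $pd^2\ge d^{1+o(1)}$ for polylogarithmic $b$ and $r=o(\log d/\log\log d)$.

**Corollary 2 (Dense noise).** *Replace Assumption 2 by*
$$\mathbb P(Z_t=1,\ |Y_t-X_t|>\sigma\mid\mathcal F_{t-1})\le\beta p_t,$$
*with known $\sigma\ge0$ and $\beta<1$. Let $m=\lfloor2\sigma\rfloor+1$. After a randomized preprocessing step, Theorem 1 and Corollary 1 hold with $k=\lfloor2m/(1-\beta)\rfloor$ and $\Gamma\ge(1-\beta)/(2m)$.*

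To see this, replace $Y_t$ by a uniform choice among the $m$ consecutive integers starting at $\lceil Y_t-\sigma\rceil$. These include every integer within $\sigma$ of $Y_t$. An observation then equals $X_t$ with conditional probability at least $(1-\beta)/m$, while $1/(k+1)<(1-\beta)/(2m)$.

**Theorem 2.** *In the setting of Section 2.3, Algorithm 2 runs $T$ rounds in time polynomial in $T,d,b,1/\epsilon$. For every adversary and every $T$,*
$$\mathbb E\,\#\{t\le T:\widehat Y_t\ne Y_t\}\ \le\ (1+\epsilon)\,\mathbb E\min_{X\in\mathcal M(r,b)}\#\{t\le T:X_t\ne Y_t\}+R,$$
*where $R=C\epsilon^{-2}dQ^r\log(dQ)$ and $Q=\lceil36C_0b/\epsilon^2\rceil$.*

The term $R$ does not grow with $T$. If the values come from a member of $\mathcal M(r,b)$ without corruption, the expected total number of errors is at most $R$.

**Corollary 3 (Any sampling distribution).** *Let $(i_t,j_t,Y_t)$, $t\le n$, be i.i.d. from any distribution. Freeze Algorithm 2 after a uniformly random number of rounds in $\{0,\dots,n-1\}$. On a fresh draw $(i,j,Y)$,*
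$$\mathbb P(\widehat Y\ne Y)\le(1+\epsilon)\min_{X\in\mathcal M(r,b)}\mathbb P(X_{ij}\ne Y)+\frac Rn .$$

The left side is the average error probability of the $n$ rounds. The claim follows from Theorem 2, because the expectation of a minimum is at most the minimum of the expectations.

### 3.3 Statistical and computational limits

**Theorem 3.** *Consider the batch model and any procedure, efficient or not, whose sets have at most $k$ elements.*

*(a) Suppose $\beta\ge k/(k+1)$ and $2^b\ge k+1$. For some rank-one $X\in\mathbb B^{d\times d}$ and some admissible contamination, the procedure misses an expected fraction at least $1/(k+1)$ of the entries. This holds even if $p_{ij}\equiv1$.*

*(b) Let $k=1$, $\beta=0$, $p_{ij}\equiv p$, $b\ge2$ and $m=\lfloor b/2\rfloor$. If $pd\le\frac14\min\{d,m^r\}$, the procedure misses an expected fraction at least $1/4$ for some $X\in\mathcal M(r,b)$. The same holds within the polynomial models if $m$ is instead any positive integer with $rm\log_2m\le b$.*

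Thus, for $k=1$, fixed $\alpha,\zeta$, fixed $\beta<1/2$ and $b^r\le d$, Corollary 1 is sharp over $\mathcal M(r,b)$ up to a factor of order $C^r\log(db)$.

The last result concerns matrices that have low rank in the usual sense. In *learning parity with noise* (LPN) in dimension $r$, one receives samples $(a_j,c_j)$ with $a_j$ independent and uniform in $\{0,1\}^r$. The task is to distinguish two cases:

- the $c_j$ are independent uniform bits;
- $c_j=\langle s,a_j\rangle+e_j\bmod2$, for a uniform secret $s\in\{0,1\}^r$ and independent $e_j\sim\mathrm{Bern}(1/10)$.

The best known running time is $2^{O(r/\log r)}$ (Blum et al., 2003).

**Theorem 4.** *Let $r=r(d)\le d$, and consider the batch model with $p_{ij}\equiv1/2$ and $1-\beta=0.9/(101r)$. Suppose a polynomial-time algorithm outputs sets of at most $120r$ integers. Suppose it misses at most $d^2/20$ entries in expectation, under every admissible contamination, for every integer matrix of rank at most $r+1$ with entries in $[0,201r]$. Then LPN in dimension $r$ can be solved with advantage $1/5$ in time polynomial in $d$.*

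For these parameters, $k=120r$, $\Gamma\ge1/(2000r)$ and $b=O(\log 2r)$. Corollary 1 therefore supplies such an algorithm for large $d$ when $r$ is at most a small constant times $\log d/\log\log d$. An algorithm for $r=\omega(\log d\log\log d)$ would solve LPN in time $2^{o(r/\log r)}$.

## 4 Discussions

For integer matrices of small rank, incoherence, uniform sampling and an uncorrupted majority are all unnecessary for efficient inference on most entries. The algorithms avoid the known hardness results because they never construct a low-rank matrix.

The arithmetic assumption is a real restriction. Rounding a real low-rank matrix usually destroys its rank, and Corollary 2 pays polynomially, for fixed $r$, in the noise level measured in integer units. Unlike a conformal guarantee, Theorem 1 also relies on the structural assumption for its validity. Theorem 2 has no such requirement. Our results are theoretical, and we make no claim about practical running time.

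Three questions remain. Is there a polynomial-time analogue for real matrices, with sample size polylogarithmic in the signal-to-noise ratio? Can the factor $b^r$ be reduced for matrices of rank $r$, to which Theorem 3(b) does not apply? Does the barrier near rank $\log d$ persist at a fixed contamination rate?

## References

Bakshi, A., Kothari, P. (2021). List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*.

Blum, A., Kalai, A., Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50.

Boneh, D. (2002). Finding smooth integers in short intervals using CRT decoding. *J. Comput. Syst. Sci.* 64.

Candès, E., Li, X., Ma, Y., Wright, J. (2011). Robust principal component analysis? *J. ACM* 58.

Chattopadhyay, A., Lovett, S., Vinyals, M. (2019). Equality alone does not simulate randomness. *CCC*.

Chen, S., Koehler, F., Moitra, A., Yau, M. (2021). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*.

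Chen, Y., Fan, J., Ma, C., Yan, Y. (2021). Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data. *Ann. Statist.* 49.

Cheng, Y., Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Cherapanamjeri, Y., Gupta, K., Jain, P. (2017). Nearly optimal robust matrix completion. *ICML*.

Cohn, H., Heninger, N. (2015). Ideal forms of Coppersmith's theorem and Guruswami–Sudan list decoding. *Adv. Math. Commun.* 9.

Cutkosky, A., Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Gillis, N., Vavasis, S. (2018). On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43.

Goldreich, O., Ron, D., Sudan, M. (2000). Chinese remaindering with errors. *IEEE Trans. Inf. Theory* 46.

Gui, Y., Barber, R. F., Ma, C. (2023). Conformalized matrix completion. *NeurIPS*.

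Hardt, M., Meka, R., Raghavendra, P., Weitz, B. (2014). Computational limits for matrix completion. *COLT*.

Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.

Hazan, E., Kalai, A., Kanade, V., Mohri, C., Sun, Y. J. (2023). Partial matrix completion. *NeurIPS*.

Hazan, E., Kale, S., Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

Herbster, M., Pasteris, S., Pontil, M. (2016). Mistake bounds for binary matrix completion. *NeurIPS*.

Kalai, A., Klivans, A., Mansour, Y., Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.

Kelner, J., Li, J., Liu, A., Sidford, A., Tian, K. (2023). Matrix completion in almost-verification time. *FOCS*.

Linial, N., Shraibman, A. (2009). Learning complexity vs. communication complexity. *Combin. Probab. Comput.* 18.

Pimentel-Alarcón, D. (2018). Mixture matrix completion. *NeurIPS*.

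Raghavendra, P., Yau, M. (2020). List decodable subspace recovery. *COLT*.

Steinhardt, J., Liang, P. (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*.

Tsuda, K., Rätsch, G., Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR* 6.

Vovk, V., Takemura, A., Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Yuan, L., Wang, L., Kong, Q., Peng, L. (2026). Conformalized robust principal component analysis. arXiv:2603.14233.

## Appendix A. Underlying forecaster: matrix exponentiated gradient

The forecaster keeps a symmetric matrix of order $d(q+1)$. Its indices are the rows $i\in[d]$ and the pairs $(j,a)\in[d]\times\mathbb Z_q$.

> **Algorithm 3: Forecaster modulo $q$**
>
> **Inputs:** $N,\lambda$. Set $\eta=\lambda/(4\sqrt N)$ and $\Theta_1=0$. In round $t$:
>
> 1. Put $W_t=e^{\Theta_t}/(q+1)$ and $w_t(a)=W_t[i_t,(j_t,a)]$.
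> 2. **Output** the Euclidean projection $\pi_t$ of $w_t$ onto the probability simplex.
> 3. Let $n_t=(\pi_t-w_t)/\|\pi_t-w_t\|$, with $n_t=0$ if $\pi_t=w_t$. On receiving $g_t$, put $z_t=g_t+\|g_t\|n_t$.
> 4. Let $G_t$ be the symmetric matrix with $G_t[i_t,(j_t,a)]=G_t[(j_t,a),i_t]=z_t(a)$ and zeros elsewhere. Set
> $$\Theta_{t+1}=\Theta_t+\eta G_t-\eta^2G_t^2 .$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Write $x_t=M_{i_tj_t}$.

*The projection.* Since $\delta_{x_t}$ lies in the simplex, $\langle n_t,\delta_{x_t}-\pi_t\rangle\ge0$. By Cauchy–Schwarz,
$$\langle z_t,\pi_t-w_t\rangle=\langle g_t,\pi_t-w_t\rangle+\|g_t\|\,\|\pi_t-w_t\|\ge0 .$$
Together these give
$$\langle g_t,\delta_{x_t}-\pi_t\rangle\le\langle z_t,\delta_{x_t}-w_t\rangle. \tag{1}$$

*The potential.* We have $\|G_t\|=\|z_t\|\le2\|g_t\|$, so $\eta\|G_t\|\le1/2$. The inequality $e^{u-u^2}\le1+u$ holds for $u\ge-0.6$. With the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, it yields
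$$\operatorname{tr}W_{t+1}\le\operatorname{tr}\big(W_t(I+\eta G_t)\big)=\operatorname{tr}W_t+2\eta\langle z_t,w_t\rangle. \tag{2}$$
Initially $\operatorname{tr}W_1=d$.

*The comparator.* Label the distinct rows of $M$ by elements of $[N]$, and let $\ell(i)$ be the label of row $i$. With $e_\ell$ the standard basis of $\mathbb R^N$, define
$$u_i=N^{1/4}e_{\ell(i)},\qquad u_{(j,a)}=N^{-1/4}\sum_{\ell:\ \text{the row labelled }\ell\text{ has }a\text{ in column }j}e_\ell .$$
Let $K$ be the Gram matrix of these vectors. Then $K[i,(j,a)]=\mathbf 1\{M_{ij}=a\}$ and $\operatorname{tr}K\le2d\sqrt N$. For fixed $j$, the vectors $u_{(j,a)}$ are orthogonal and have squared norm at most $\sqrt N$. Hence $\operatorname{tr}(KG_t)=2z_t(x_t)$ and
$$\operatorname{tr}(KG_t^2)=\|z_t\|^2\|u_{i_t}\|^2+\Big\|\sum_az_t(a)u_{(j_t,a)}\Big\|^2\le8\sqrt N\|g_t\|^2. \tag{3}$$

*Conclusion.* Every symmetric $H$ satisfies
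$$\operatorname{tr}(KH)\le\operatorname{tr}e^H+\operatorname{tr}(K\log K).$$
Indeed, in an eigenbasis of $K$, Jensen's inequality gives $(e^H)_{ll}\ge e^{H_{ll}}$, and $yh\le e^h+y\log y$ for $y\ge0$. Take $H=\Theta_{T+1}-\log(q+1)I$ and use (2) and (3):
$$2\eta\sum_{t\le T}\langle z_t,\delta_{x_t}-w_t\rangle\le8\eta^2\sqrt N\sum_{t\le T}\|g_t\|^2+d+2d\sqrt N\log\big(2d\sqrt N(q+1)\big).$$
Since $N\le d$ and $d,q\ge2$, the last two terms sum to at most $6d\sqrt N\log(dq)$. Divide by $2\eta$ and apply (1). ∎

*Finite precision.* We have $\|\Theta_t\|\le t$. Also $\operatorname{tr}W_t\le d+t$, by (2) and $\langle z_t,w_t\rangle\le\langle z_t,\pi_t\rangle\le\|z_t\|$. We can therefore compute $w_t$ to accuracy $(dqt/\lambda)^{-C}$ in polynomial time, project the resulting rational vector exactly, and round $z_t$ to the same accuracy. Both algorithms have $\lambda\le1$, and the errors then add only $O(\sum_tt^{-2})$ to the bound in Lemma 1. The constants in the theorems absorb this.

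### B.2 Proof of Lemma 2

Let $n=|\mathcal P|$ and $P=\prod_{q\in\mathcal P}q$. Chebyshev's estimates give $n\ge c_1Q/\log_2Q$ for $Q\ge4$. Take $C_0=\max\{4,20/c_1\}$. Every prime in $\mathcal P$ lies between $\sqrt Q$ and $Q$.

(a) A nonzero difference of elements of $\mathbb B$ has absolute value at most $4^b$. The number of its prime divisors in $\mathcal P$ is therefore at most
$$\frac{4b}{\log_2Q}\le\frac{4bn}{c_1Q}\le\frac{\tau^2n}5 .$$

(b) We use Coppersmith's theorem in the following form (Cohn and Heninger, 2015, Theorem 1.1). Given an integer $P>1$, a monic integer polynomial $F$ of degree $D$ and $0<\rho\le1$, one can find all integers $x$ with
$$|x|\le P^{\rho^2/D}\quad\text{and}\quad\gcd(F(x),P)\ge P^\rho$$
in time polynomial in $\log P$ and $D$. The algorithm is deterministic.

Compute $\bar v\in[0,P)$ with $\bar v\equiv v_q$ modulo every $q$. Apply the theorem with $F(x)=x-\bar v$ and $\rho=\tau/2$. Each $x\in\mathcal S(v)$ satisfies
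$$\gcd(x-\bar v,P)\ge Q^{\tau n/2}\ge P^{\tau/2},\qquad |x|\le2^b\le2^{c_1Q\tau^2/8}\le P^{\tau^2/4}.$$
So $\mathcal S(v)$ is contained in the returned list, and we test each candidate.

(c) By (a) and Bonferroni's inequality, any $l$ distinct elements of $\mathbb B$ satisfy
$$\sum A_v(x)\le1+\binom l2\frac{\tau^2}5.$$
If $\mathcal S(v)$ contained $l=\lceil2/\tau\rceil\le3/\tau$ elements, this would give $2\le1.9$. Thus $l:=|\mathcal S(v)|\le2/\tau$. For $l\ge1$, the same inequality gives $\sum_{x\in\mathcal S(v)}A_v(x)\le1+(l-1)\tau$, which is the claim. The case $l=0$ is trivial. ∎

### B.3 Proof of Theorem 1

*Size.* Suppose $\widehat C_t$ contains $k+1$ integers. The primes at which at least one of them is unlisted form a fraction at most $1/2$. By Lemma 2(a), the primes at which two of them are congruent form a fraction at most $\binom{k+1}2/(20k^2)\le1/20$. At any remaining prime, $L_{q,t}$ contains $k+1$ distinct residues. This is a contradiction.

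*Time.* Form $k$ words, where the $l$th takes the $l$th element of each $L_{q,t}$. Any $x\in\widehat C_t$ is listed at a fraction at least $3/4$ of the primes. It therefore agrees with one of these words on a fraction at least $3/(4k)\ge\tau$. So $k$ applications of Lemma 2(b) find $\widehat C_t$. Each round also needs at most $Q$ matrix exponentials of order at most $d(Q+1)$.

*One prime.* Fix $q\in\mathcal P$, noting that $q>k$, and drop the subscript $q$. Define
$$c=\frac{\Gamma p}2,\qquad \iota_t=\min\Big\{1,\frac{p_t}p\Big\}\mathbf 1\{X_t\bmod q\notin L_t\},\qquad D_t=\langle g_t,\delta_{X_t}-\pi_t\rangle-\lambda\|g_t\|^2 .$$
The quantities $\pi_t,L_t,s,\theta,\phi$ and $\iota_t$ are $\mathcal F_{t-1}$-measurable. Every feedback vector has at most $k+1$ nonzero coordinates, each of absolute value at most one. Hence $\|g_t\|^2\le k+1$ and $\lambda\|g_t\|\le1$. Lemma 1, applied to $X\bmod q$, gives
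$$\sum_{t\le T}D_t\le B/\lambda,\qquad B:=12\,dN\log(dQ). \tag{4}$$

*Rounds with $s\le\kappa$.* Here $g_t=-c\mathbf 1_{L_t}$. Since $\lambda kc\le\kappa$,
$$D_t=c\big(\mathbf 1\{X_t\bmod q\notin L_t\}-s\big)-\lambda kc^2\ge c\iota_t-2c\kappa. \tag{5}$$

*Rounds with $s>\kappa$.* Let $\mathcal O$ denote the set of these rounds. In them, $0<\theta\le s$ and $0<\phi\le1$. Suppose $Z_t=1$. Then $g_t=h_t+\gamma\mathbf 1$, where
$$h_t(a)=\phi(a)\big(\mathbf 1\{a\equiv Y_t\}-\gamma\big).$$
The constant vector is orthogonal to $\delta_{X_t}-\pi_t$. The products $\phi(a)\pi_t(a)$ are all at most $\theta$, and they sum to $k\theta+s$. Because $\theta\le(k\theta+s)/(k+1)$, we obtain, whatever the value of $Y_t$,
$$\langle h_t,\pi_t\rangle\le\theta-\gamma(k\theta+s)\le-\frac\Gamma2(k\theta+s)\le-\frac{\Gamma\kappa}2 .$$
Also $\lambda\|g_t\|^2\le\Gamma\kappa/4$. When $Z_t=0$ we have $D_t=0$. In both cases,
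$$D_t\ge V_t:=Z_t\Big(h_t(X_t)+\frac{\Gamma\kappa}4\Big),\qquad |V_t|\le2Z_t. \tag{6}$$

A clean observation has the correct residue, and $1-\beta-\gamma=\Gamma/2$. Assumption 2 therefore gives
$$\mathbb E[V_t\mid\mathcal F_{t-1}]\ge\frac\Gamma2p_t\,\phi(X_t)+\frac{\Gamma\kappa}4p_t\ge c\iota_t+\frac{\Gamma\kappa}4p_t,$$
where the last step uses $\phi=1$ off $L_t$.

Let $\mu=\Gamma\kappa/16$. From $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\mathbb E[e^{-\mu V_t}\mid\mathcal F_{t-1}]\le1-\mu c\iota_t-\mu\frac{\Gamma\kappa}4p_t+4\mu^2p_t=1-\mu c\iota_t\le e^{-\mu c\iota_t}.$$
Thus $\exp\{\mu\sum_{t\le T,\,t\in\mathcal O}(c\iota_t-V_t)\}$ is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\zeta/Q$, for all $T$,
$$\sum_{t\le T,\,t\in\mathcal O}(c\iota_t-V_t)\le\frac{\log(Q/\zeta)}\mu. \tag{7}$$
Combining (4)–(7),
$$\sum_{t\le T}\iota_t\le2\kappa T+\frac1c\Big(\frac B\lambda+\frac{\log(Q/\zeta)}\mu\Big). \tag{8}$$

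*All primes.* By a union bound, (8) holds for every $q\in\mathcal P$ with probability at least $1-\zeta$. The definition of $\widehat C_t$ gives
$$\mathbf 1\{X_t\notin\widehat C_t\}\le2(k+1)\operatorname{avg}_q\mathbf 1\{X_t\bmod q\notin L_{q,t}\}.$$
Average (8) over $q$ and substitute the parameters. The sum in the theorem is then at most
$$\alpha T+\frac{64(k+1)^2}{\alpha\Gamma^2p}\Big((k+1)B+4\log(Q/\zeta)\Big).$$
Since $N\le Q^r$, this is the stated bound. ∎

### B.4 Proof of Theorem 2

By Lemma 2(a), distinct $x,x'\in\mathbb B$ satisfy
$$f_t(x)+f_t(x')\le1+\tau^2/5. \tag{9}$$
So the integer in Step 1 is unique if it exists. By Markov's inequality, it has $\pi_{q,t}(x)>1/2$ for a fraction at least $1-2\tau\ge\tau$ of the primes. It therefore lies in $\mathcal S(v)$ for the word $v$ of most probable residues. Lemma 2(b) now gives the running time.

Let $\varrho_t$ be the conditional error probability in round $t$, given the past and $(i_t,j_t,Y_t)$. Let $\mathcal U$ be the set of rounds $t\le T$ with $Y_t\in\mathbb B$ and $f_t(Y_t)<1-\tau$. If $Y_t\in\mathbb B$ and $t\notin\mathcal U$, then $\varrho_t=0$. We claim that
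$$\varrho_t\le\frac{1-f_t(Y_t)}{1-2\tau}\qquad\text{for }t\in\mathcal U. \tag{10}$$
If Step 1 is used, (9) gives $f_t(Y_t)\le2\tau$, so the right side is at least one. If Step 2 is used, then $\mathbb E_vA_v(Y_t)=f_t(Y_t)$. The success probability is then at least $(f_t(Y_t)-\tau)/(1-\tau)$, which also implies (10).

Fix any $X\in\mathcal M(r,b)$. Let $m_0$ count the rounds with $Y_t\notin\mathbb B$, and let $m_1$ count the rounds in $\mathcal U$ with $Y_t\ne X_t$. Then $m_0+m_1\le\#\{t\le T:X_t\ne Y_t\}$. Put $\Lambda=\sum_{t\in\mathcal U}(1-f_t(Y_t))$, so that $\tau|\mathcal U|\le\Lambda$.

Average Lemma 1 over the primes. With $B=12dN\log(dQ)$,
$$\Lambda-m_1=\sum_{t\in\mathcal U}\big(\mathbf 1\{X_t=Y_t\}-f_t(Y_t)\big)\le\tau^2|\mathcal U|+\frac B{\tau^2}\le\tau\Lambda+\frac B{\tau^2}.$$
Together with (10), this gives
$$\sum_{t\le T}\varrho_t\le m_0+\frac{m_1+B/\tau^2}{(1-\tau)(1-2\tau)}\le(1+\epsilon)\Big(m_0+m_1+\frac{36B}{\epsilon^2}\Big).$$
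This holds on every sample path and for all $X$ simultaneously. Minimize over $X$ and take expectations. ∎

### B.5 Proof of Theorem 3

(a) Let $X$ be the constant matrix with value $a$, where $a$ is uniform on $[k+1]$. Let the $Y_{ij}$ be i.i.d. uniform on $[k+1]$ and independent of $a$. For each value of $a$, the contamination probability is $k/(k+1)$. The output is independent of $a$, so each set misses $a$ with probability at least $1/(k+1)$. Some fixed $a$ does at least as badly as this average.

(b) Let $N_0=\min\{d,m^r\}$. Split the rows into $N_0$ groups of size at most $2d/N_0$, and let $\ell(i)$ be the group of row $i$. Put
$$X_{ij}=h_{\ell(i)}\,\varepsilon_{\ell(i),j},$$
where the $\varepsilon_{\ell,j}$ are independent uniform signs and the $h_\ell$ are nonzero integers chosen below.

For any $(i,j)$, the probability that some entry involving $\varepsilon_{\ell(i),j}$ is observed is at most $2pd/N_0\le1/2$. Otherwise a single candidate is wrong with probability at least $1/2$. The expected fraction missed is thus at least $1/4$. It remains to choose $h_\ell$ so that $X$ lies in the required class for every choice of signs.

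For $\mathcal M(r,b)$, let every $h_\ell$ equal the product of the primes up to $m$, which is at most $4^m\le2^b$. Modulo a prime $q\le m$, the matrix vanishes. Modulo a prime $q>m$, it has at most $N_0\le q^r$ distinct rows.

For the polynomial models, label the groups by distinct points $\ell\in[m]^r$. Set $u_i=\ell(i)$ and
$$F_j(u)=\sum_\ell\varepsilon_{\ell,j}\prod_{l=1}^r\ \prod_{a\in[m]\setminus\{\ell_l\}}(u_l-a).$$
At $u=\ell$, only the term indexed by $\ell$ is nonzero. Its absolute value is at most $m^{mr}\le2^b$. ∎

### B.6 Proof of Theorem 4

*The test.* We are given $d$ samples $(a_j,c_j)$.

1. Draw $I,J$ independently and uniformly from $[d]$, and put $c_{Ij}=c_j$.
2. For each row $i\ne I$, draw a uniform secret $s_i$ and generate noisy parities $c_{ij}\in\{0,1\}$ on the same vectors $a_j$.
3. Put $Y_{ij}=c_{ij}+2U_{ij}$, with the $U_{ij}$ independent and uniform on $\{0,\dots,101r-1\}$.
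4. Hide $(I,J)$, reveal every other entry independently with probability $1/2$, and run the algorithm.
5. Pad $\widehat C(I,J)$ to exactly $120r$ integers and choose one uniformly. Accept if its parity equals $c_J$.

If the labels are uniform, $c_J$ is independent of the chosen integer. The test then accepts with probability $1/2$.

*The parity case.* Write $s_I$ for the unknown secret. For the analysis only, draw $V$ uniformly from $\{0,\dots,100r-1\}$, independently of everything else. Define, over the integers,
$$X_{ij}=\langle s_i,a_j\rangle+2V .$$
This matrix has rank at most $r+1$ and entries in $[0,201r]$, with $\lfloor X_{ij}/2\rfloor<101r$. We have $Y_{ij}=X_{ij}$ exactly when the noise bit is zero and $U_{ij}=\lfloor X_{ij}/2\rfloor$. Conditionally on the secrets, the $a_j$ and $V$, the $Y_{ij}$ are therefore independent, and each is clean with probability $0.9/(101r)$.

All rows are generated in the same way. The experiment is thus the batch model with an independent uniform position $(I,J)$, conditioned on that position being unobserved. This event has probability $1/2$, so
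$$\mathbb P\{X_{IJ}\in\widehat C(I,J)\}\ge1-2\cdot\tfrac1{20}=0.9 .$$

Let $n_0$ be the number of elements of the padded set that have the parity of $\langle s_I,a_J\rangle$. Since $V$ is independent of the set and of this inner product, the probability above is at most $\mathbb E[n_0]/(100r)$. Hence $\mathbb E[n_0]\ge90r$, and the chosen integer has the correct parity with probability at least $3/4$.

The noise bit in $c_J$ is independent of that event. The test therefore accepts with probability at least
$$\tfrac34\cdot\tfrac9{10}+\tfrac14\cdot\tfrac1{10}=\tfrac7{10},$$
which gives advantage $1/5$. ∎
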